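# The Price of Selection in Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds for policy values in offline contextual bandits with unobserved confounders, when the policy, the subgroup and the balancing features are chosen from the same data that produce the bound. Existing guarantees pay for a search of complexity $d$ with a term of order $\sqrt{d/n}$, as they would in a randomized experiment. We determine the optimal price for sensitivity models that bound the average of a convex function $f$ of the confounding weight. It is the modulus of smoothness of $f$ at scale $\sqrt{d/n}$. A Wald bound with an enlarged sensitivity parameter attains this rate, and no procedure does better. For the marginal sensitivity model the price is $\sqrt{d/n}$. For smooth divergences it is $d/n$, and the unadjusted pointwise bounds hold simultaneously over the whole search when $d=o(\sqrt n)$. This threshold cannot be improved. For values averaged over the sampled contexts we also find the optimal constant: under a mutual information constraint, a search among $e^d$ candidates costs $d/n$ additional nats of confounding. The same argument gives a $d/n$ guarantee for the true value of the max-min policy learner, without convexity or margin assumptions, and the coverage result extends to estimated propensities.

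## 1 Introduction

Logged decisions are often the only evidence on which a new treatment rule or recommendation policy can be judged. Propensity weighting removes the bias caused by the recorded context. It does not remove the bias caused by information that the original decision maker used and did not record. A physician may, for example, reserve surgery for patients who look robust, so that surgery appears better in the records than it is. Sensitivity analysis limits the strength of such confounding and reports a lower bound on the policy values that remain possible.

The marginal sensitivity model of Tan (2006) imposes this limit pointwise, and Dorn and Guo (2023) obtained sharp bounds under it. Ishikawa, He and Kanamori (2023), henceforth IHK, embedded it in a family of models that bound the average of a convex function $f$ of the confounding weight. They expressed the lower bound as an empirical risk minimization, derived a Wald interval for a fixed policy and fixed features, and proved that the max-min policy learner is consistent.

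### 1.1 Motivation

In applications, the policy and the features are rarely fixed in advance. An analyst learns a policy, tunes the features, inspects subgroups, and then wants a confidence bound for whatever was selected. The standard remedy subtracts a uniform deviation term of order $\sqrt{d/n}$, where $d$ is the complexity of the search (Kallus and Zhou, 2021; Hess et al., 2025). This allows both sampling error and confounding to be as unfavorable as possible for the selected policy. However, there is only one confounding mechanism, and it is in place before the sample is drawn.

A Gaussian calculation suggests what this could save. Suppose an estimate in $\mathbb R^d$ has a fixed bias $b$ with $|b|^2\le\gamma$ and noise $\xi\sim N(0,I/n)$. Then
$$|b+\xi|^2=|b|^2+2\langle b,\xi\rangle+|\xi|^2 ,$$
and the middle term involves only one direction. The largest error over all directions is therefore about $\sqrt{\gamma+d/n}$, where the standard remedy allows $\sqrt\gamma+\sqrt{d/n}$. The saving depends on the shape of the bias set. A bias at a corner of a box is the worst case for a whole orthant of directions at once.

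Since the framework of IHK contains both round sets and boxes, it raises a question that cannot be asked within a single sensitivity model: how does the unavoidable cost of selection depend on $f$?

### 1.2 Contributions

We answer this question with matching upper and lower bounds (Theorems 2 and 3). The price is $\omega(\sqrt{d/n})$, where $\omega$ is a second-order modulus of smoothness of $f$. The upper bound permits any selection rule and any confounder in the model. The lower bound applies to every procedure, including sample splitting. Three cases follow.

| Sensitivity model | Optimal price | Unadjusted bounds after selection |
|---|---|---|
| Smooth divergences (KL, reverse KL, Hellinger, $\chi^2$) | $d/n$ | valid if $d\ll\sqrt n$; can fail if $d\gg\sqrt n$ |
| $f(v)=\lvert v-1\rvert^\beta$, $1<\beta<2$ | $(d/n)^{\beta/2}$ | same transition at $d\asymp n^{1-1/\beta}$ |
| Box constraints, including Tan's model | $\sqrt{d/n}$ | can fail whenever $d\to\infty$ |

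Here "fail" means that the coverage tends to zero.

For smooth divergences and values averaged over the sampled contexts, we find the optimal constant (Theorem 5). One must increase $\gamma$ by $\kappa d/n$, where $\kappa$ is the maximum of $v^2f''(v)$ over the weights in use. For mutual information, $\kappa=1$.

We then show that the expected true value of the max-min learner falls short of the best population bound by at most a multiple of $\omega(\sqrt{d/n})$ (Theorem 6). Finally, we remove the assumption of a known propensity for smooth divergences (Theorem 7).

### 1.3 Related works

Kallus and Zhou (2021) and Hess et al. (2025) give uniform guarantees for learned policies under the marginal sensitivity model. Our lower bound shows that the order of their penalty is necessary for that model. Han and McCloskey (2024), building on Andrews et al. (2024), construct intervals that cover the identified interval of a parameter selected from a finite set. We cover the true value instead. This distinction is due to Imbens and Manski (2004), whose observation that one-sided critical values suffice corresponds to a search over a target and its negative. In fixed dimension, it is known that tests of membership in an identified set simplify when the set has no kinks (Bontemps et al., 2012).

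The closest idea in sensitivity analysis is that of Fogarty and Small (2016), who gain power in matched studies by requiring one confounder to act on all outcomes. That literature uses Bonferroni, Scheffé or chi-bar critical values; see Frazier et al. (2026) for a recent account. In distributionally robust optimization without confounding, radii of order $d/n$ are known to give uniform guarantees (Duchi and Namkoong, 2019). We determine how such a radius combines with a confounding budget that does not shrink.

Our proofs adapt several known ideas. These are the duality between smoothness and convexity (Lindenstrauss, 1963), the analysis of variational divergence estimators (Nguyen et al., 2010), localization (Bartlett et al., 2005), exponential concavity (van Erven et al., 2015) and soft covering (Han and Verdú, 1993). Dorn et al. (2025) used the validity of every dual point to obtain robustness to misspecification.

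### 1.4 Organization of the paper

Section 2 defines the problem and the confidence bounds. Section 3 states the results, Section 4 works out two examples with binary actions, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Problem Settings and Proposed Method

### 2.1 Confounded offline contextual bandits

A context $X$ and a hidden variable $U$ are drawn jointly. An action $T$ is drawn from a positive density $\pi_{\rm base}(t|X,U)$ on a discrete or continuous space. A reward $Y\in[0,1]$ is then drawn given $(T,X,U)$. We observe $n$ independent copies of $Z=(Y,T,X)$.

We write $\hat{\mathbb E}_n$ and $\widehat{\rm sd}$ for the empirical mean and standard deviation, and $\|\cdot\|$ for the $L^2$ norm under the law of $Z$. As in IHK, the observed propensity $p_{\rm obs}(t|x)$ is known, except in Section 3.6.

### 2.2 Uncertainty sets of base policies

For each $(t,x)$, let $f_{t,x}\ge0$ be a closed convex function that vanishes at $1$ and is infinite on the negative numbers. We usually drop the subscripts. The conditional $f$-constraint of IHK is
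$$\mathbb E\, f\!\left(\frac{p_{\rm obs}(T|X)}{\pi_{\rm base}(T|X,U)}\right)\le\gamma. \tag{1}$$
Put $w(Z)=\mathbb E[p_{\rm obs}/\pi_{\rm base}\mid Z]$. Bayes' rule and Jensen's inequality give
$$w\ge0,\qquad \mathbb E[w\mid T,X]=1,\qquad \mathbb E f(w)\le\gamma. \tag{2}$$

For a function $\rho(t,x)$, define the target $V(\rho)=\mathbb E[w\rho Y]$. The choice $\rho=\pi/p_{\rm obs}$ gives the true value of the policy $\pi$, which we also write as $V(\pi)$. Signed choices of $\rho$ give improvements over a baseline and subgroup effects. Replacing $\rho$ by $-\rho$ turns lower bounds into upper bounds.

**Example 1 (Box constraints).** Let $f_{t,x}$ be zero on an interval around $1$ and infinite elsewhere, and take $\gamma=0$. Tan's model with parameter $\Gamma$ uses the interval $[p+(1-p)/\Gamma,\ p+(1-p)\Gamma]$, where $p=p_{\rm obs}(t|x)$.

**Example 2 (Smooth divergences).** We call $f$ a *smooth divergence* if it does not depend on $(t,x)$ and has a continuous positive second derivative on $(0,\infty)$. The KL, Hellinger and both $\chi^2$ divergences are examples. For $f(v)=v-1-\log v$, constraint (1) is the mutual information bound $I(T;U\mid X)\le\gamma$.

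### 2.3 Dual lower bounds

Let $f^*$ be the convex conjugate of $f$, so that $f^*(0)=0$ and $f^*(g)\ge g$. A *dual point* is a triple $\theta=(\rho,h,\lambda)$, where $h$ is a function of $(t,x)$ and $\lambda>0$. Define
$$g_\theta=\frac{h-\rho Y}{\lambda},\qquad \varphi_\theta=\frac h\lambda-f^*(g_\theta),\qquad L_\gamma(\theta)=\lambda(\mathbb E\varphi_\theta-\gamma).$$
Weak duality gives $L_\gamma(\theta)\le V(\rho)$. For $0<\alpha\le1/2$, let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. The empirical bound and its Wald version are
$$\hat L_\gamma(\theta)=\lambda(\hat{\mathbb E}_n\varphi_\theta-\gamma),\qquad \hat B_\gamma(\theta)=\hat L_\gamma(\theta)-\frac{z_\alpha\lambda\,\widehat{\rm sd}(\varphi_\theta)}{\sqrt n}.$$
The kernel conditional moment estimator of IHK maximizes $\hat L_\gamma$ over $\lambda$ and over $h$ in the span of $D$ features. At the maximizer, $\hat B_\gamma$ is the one-sided form of their confidence interval.

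We allow the analyst to search a family $\Theta$ of dual points, assumed pointwise separable so that suprema are measurable.

**Condition 1 (Working range).** There are a compact interval $J$ with $0$ in its interior and numbers $0<w_-\le w_+<\infty$ such that each $f^*_{t,x}$ is finite on $J$ and its difference quotients on $J$ lie in $I=[w_-,w_+]$.

**Condition 2 (Bounded dual points and nondegenerate rewards).** Almost surely, ${\rm Var}(Y\mid T,X)\ge\sigma^2>0$. Each $\theta\in\Theta$ satisfies $|h|\le R$, $|\rho|\le R$, $\|\rho\|\ge1/R$, $\lambda\le\Lambda$, and $(h-\rho y)/\lambda\in J$ for all $y\in[0,1]$.

The range $I$ restricts the analyst's dual points. The true weight $w$ may leave it and may be unbounded. For a smooth divergence we take $J=f'(I)$, for any $I\subset(0,\infty)$ with $w_-<1<w_+$. For a box, $\lambda$ cancels from all three bounds, so it can be fixed at a value large enough to meet the range requirement.

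### 2.4 Adjustment for selection

Define
$$f_J(v)=\max_{g\in J}\{vg-f^*(g)\},\qquad \omega(\tau)=\sup_{t,x}\,\sup_{v\in\mathbb R}\,\{f_J(v+\tau)+f_J(v-\tau)-2f_J(v)\}.$$
The function $f_J$ is $f$ with its slopes truncated to $J$. It is finite and convex, and $0\le f_J\le f$. As $\tau\to0$, the modulus $\omega(\tau)$ has order $\tau^2$ for smooth divergences, $\tau^\beta$ for $|v-1|^\beta$ with $1<\beta<2$, and $\tau$ for boxes. Appendix A.1 verifies that, for $\tau\ge0$ and $\tau'>0$,
$$\omega(\tau)\le(1+\tau/\tau')^2\,\omega(\tau'),\qquad c\min(\tau,1)^2\le\omega(\tau)\le|J|\tau. \tag{3}$$

We measure the size of the search by a local Rademacher average. Let
$$\mathcal H=\{a(\varphi_\theta-\varphi_{\theta'}):a\in[0,1],\ \theta,\theta'\in\Theta\}.$$
Throughout, $\varepsilon=\sqrt{d/n}$. A number $d\in[1,n]$ is an *effective dimension* of $\Theta$ if, for independent random signs $\xi_i$,
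$$\mathbb E\sup_{k\in\mathcal H,\ \|k\|\le\varepsilon}\Big|\frac1n\sum_{i=1}^n\xi_ik(Z_i)\Big|\le\varepsilon^2 .$$
Since $\mathcal H$ is star-shaped, every larger $d\le n$ is also an effective dimension.

The proposed method selects $\hat\theta\in\Theta$ by any rule and reports
$$\hat B_{\gamma'}(\hat\theta),\qquad \gamma'=\gamma+C\,\omega\big(\sqrt{d/n}\big).$$

**Example 3 (Effective dimensions).** The following values are effective dimensions whenever they are at most $n$; see Appendix A.2.

- For a finite family, $d=C\log(2|\Theta|)$.
- If $\rho$ ranges over a VC-subgraph class of index $D'$ and $h$ over the span of $D$ fixed features, then $d=C(D+D')\log(2n)$.
- For a smooth divergence, if $\rho$ and $h$ range over fixed Donsker classes, one can take $d=o(\sqrt n)$. In particular, $h$ may range over a ball in a separable reproducing kernel Hilbert space with bounded kernel. This allows empirical kernel principal components of any data-dependent rank, subject to the norm bound.

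## 3 Theoretical Analysis

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $J,w_\pm,R,\sigma$ and $\alpha$. They do not depend on $n,d,\gamma,\Lambda$ or the confounder.

### 3.1 Separation of duality gaps

The normalized gap $\Delta(\theta)=\{V(\rho)-L_\gamma(\theta)\}/\lambda$ measures how conservative a dual point is for the actual confounder. The following inequality limits the extent to which two different dual points can both have small gaps.

**Lemma 1 (Separation of gaps).** Assume (2) and Condition 1. Let $\theta,\theta'$ be dual points with bounded components such that $g_\theta,g_{\theta'}\in J$. Then $\Delta(\theta)\ge0$, and for every $\tau\ge0$,
$$\Delta(\theta)+\Delta(\theta')\ \ge\ \tau\|g_\theta-g_{\theta'}\|-4\omega(\tau).$$

*Proof.* Write $g=g_\theta$ and $g'=g_{\theta'}$. Since $\mathbb E[wh]=\mathbb Eh$,
$$\Delta(\theta)=\gamma-\mathbb E[wg-f^*(g)]\ \ge\ \gamma-\mathbb Ef_J(w)\ \ge\ 0. \tag{4}$$
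We may thus assume $\tau\|g-g'\|>0$. Put $\zeta=\tau(g-g')/\|g-g'\|$. The definition of $f_J$ gives
$$f^*(g)\ge(w+\zeta)g-f_J(w+\zeta),\qquad f^*(g')\ge(w-\zeta)g'-f_J(w-\zeta).$$
Adding these inequalities,
$$f^*(g)+f^*(g')-w(g+g')\ \ge\ \zeta(g-g')-2f_J(w)-\omega(|\zeta|).$$
Take expectations and use $\mathbb Ef_J(w)\le\gamma$ to obtain
$$\Delta(\theta)+\Delta(\theta')\ge\tau\|g-g'\|-\mathbb E\,\omega(|\zeta|).$$
Finally, (3) and $\|\zeta\|=\tau$ give $\mathbb E\,\omega(|\zeta|)\le\omega(\tau)\,\mathbb E(1+|\zeta|/\tau)^2\le4\omega(\tau)$. ∎

### 3.2 Validity after selection

Consider a dual point with nearly the smallest gap. It is unknown, but it is not random. By Lemma 1, the gap of any other dual point absorbs the difference between their sampling errors, up to a multiple of $\omega(\varepsilon)$. Simultaneous coverage therefore reduces to the behavior of one Student statistic.

**Theorem 2 (Simultaneous validity).** Assume (1) and Conditions 1 and 2, and let $d$ be an effective dimension of $\Theta$. For every $\gamma'\ge\gamma$,
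$$\mathbb P\big\{\hat B_{\gamma'}(\theta)>V(\rho)\text{ for some }\theta\in\Theta\big\}\le\alpha+\frac C{\sqrt n}+2e^{-d}+C\Lambda\sqrt n\,\big[C\omega(\varepsilon)-(\gamma'-\gamma)\big]_+ .$$

*Proof.* See Appendix A.2. ∎

Taking $\gamma'=\gamma+C\omega(\varepsilon)$ removes the last term and lowers each bound by at most $C\Lambda\omega(\varepsilon)$. Taking $\gamma'=\gamma$ with a smooth divergence makes the last term of order $\Lambda d/\sqrt n$. The term $2e^{-d}$ can be made small by enlarging $d$.

In particular, under a smooth divergence and with fixed constants, the Wald bound of IHK remains asymptotically valid after learning a VC policy and selecting among $D$ features, provided $(D+D')\log n=o(\sqrt n)$. No unique optimizer, Hessian condition or consistent selection is required.

**Remark 1.** The coverage is unconditional and concerns the true value of the selected policy. We do not assert coverage of that policy's worst-case value, which would let the confounder change after the selection.

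### 3.3 A lower bound for all procedures

For the lower bounds, let $f$ be free of $(t,x)$. Take $w_-$ and $w_+$ to be the infimum and supremum of the difference quotients in Condition 1, and assume $w_-<1<w_+$. The largest budget that weights in $I$ can use is
$$\bar\gamma=\frac{(w_+-1)f(w_-)+(1-w_-)f(w_+)}{w_+-w_-}.$$
For a box, $\bar\gamma=0$. We write $L_\gamma(\theta;P)$ to indicate the observed law.

**Theorem 3 (The price cannot be reduced).** Suppose $0<\gamma<\bar\gamma$ or $\gamma=\bar\gamma=0$. There are $c,R,\Lambda,\sigma>0$, depending only on $f,J,\gamma$, with the following property. For each $1\le d\le n$ and $M=\lceil e^d\rceil$, there exist

- bandits satisfying (1), with observed laws $P_0,\dots,P_M$ and a common law of $(T,X)$, and
- dual points $\theta_1,\dots,\theta_M$ for policies $\pi_1,\dots,\pi_M$, satisfying Condition 2 under every $P_j$,

such that all statistics $\hat b_1,\dots,\hat b_M$ satisfy
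$$P_0^n\big\{\hat b_j\le V(\pi_j)\text{ for all }j\big\}+\frac1M\sum_{j=1}^MP_j^n\Big\{\max_l\hat b_l>L_\gamma(\theta_j;P_j)-c\,\omega(\varepsilon)\Big\}\le1+\tfrac12e^{-d/4}. \tag{5}$$

*Proof.* See Appendices A.3 and A.4. ∎

Thus, if a procedure has simultaneous coverage $1-\alpha$, there is a $j$ for which its best bound falls short of $L_\gamma(\theta_j;P_j)$ by $c\,\omega(\varepsilon)$, with $P_j^n$-probability at least $1-\alpha-\frac12e^{-d/4}$. Procedures that report only one selected policy are included by setting the other bounds to $-\infty$.

**Corollary 4 (When adjustment is necessary).** Fix the model and constants of Theorem 3, and let $1\le d_n\le n$. Let ${\rm cov}_n$ be the infimum of the simultaneous coverage of the unadjusted bounds $\hat B_\gamma$, over bandits and families of at most $\lceil e^{d_n}\rceil$ dual points satisfying (1) and Condition 2. Then
$$\sqrt n\,\omega\big(\sqrt{d_n/n}\big)\to0\ \Longrightarrow\ \liminf_n{\rm cov}_n\ge1-\alpha,$$
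$$\sqrt n\,\omega\big(\sqrt{d_n/n}\big)\to\infty\ \Longrightarrow\ {\rm cov}_n\to0.$$
In particular, the unadjusted bounds are valid for some sequence $d_n\to\infty$ if and only if $f_J$ is differentiable.

*Proof.* See Appendix A.4. ∎

### 3.4 The optimal constant for smooth divergences

The constant in Theorem 2 also accounts for the sampling of contexts. An explicit and optimal constant is available for the value on the sampled contexts,
$$V_n(\rho)=\frac1n\sum_{i=1}^n\mathbb E[w\rho Y\mid X=X_i].$$
Put $\bar h(x)=\int h(t,x)p_{\rm obs}(t|x)\,dt$, and define
$$\tilde L_\gamma(\theta)=\hat{\mathbb E}_n\big[\bar h-\lambda f^*(g_\theta)\big]-\lambda\gamma,\qquad \kappa=\max_{v\in I}v^2f''(v).$$
The statistic $\tilde L_\gamma(\theta)$ is unbiased for $L_\gamma(\theta)$.

**Theorem 5 (Exchange rate between selection and confounding).** Let $f$ be a smooth divergence and $J=f'(I)$.

(a) Assume (1). Let $\Theta$ be countable, with $(h-\rho y)/\lambda\in J$ for all $y\in[0,1]$ and $\theta\in\Theta$. Let the numbers $d_\theta$ satisfy $\sum_\theta e^{-d_\theta}\le1$. With probability at least $1-\alpha$, we have $\tilde L_{\gamma_\theta}(\theta)\le V_n(\rho)$ for all $\theta\in\Theta$, where
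$$\gamma_\theta=\gamma+\kappa\,\frac{d_\theta+\log(2/\alpha)}n+(1+w_+)|J|\sqrt{\frac{\log(2/\alpha)}{2n}}.$$

(b) Let $0<\gamma<\bar\gamma$ and $0\le\kappa'<\kappa$, and suppose $d/\sqrt n\to\infty$ and $d/n\to0$. There are a bandit satisfying (1) and families of $\lceil e^d\rceil$ dual points for policies, in the same working range, such that
$$\mathbb P\big\{\tilde L_{\gamma+\kappa'd/n}(\theta)>V_n(\rho)\text{ for some }\theta\big\}\to1 .$$
Moreover, no other procedure attains the constant $\kappa'$. For these families, (5) holds with the threshold $L_{\gamma+\kappa'd/n}(\theta_j;P_j)$ and right-hand side $1+o(1)$, whether the target is $V$ or $V_n$.

*Proof.* See Appendix A.5. ∎

For $\sqrt n\ll d\ll n$, the optimal sensitivity parameter after selection is therefore $\gamma+(\kappa+o(1))d/n$. We have $\kappa=w_+$ for $f(v)=v\log v-v+1$, and $\kappa=2w_+^2$ for $f(v)=(v-1)^2$. For mutual information, $\kappa=1$ on every working range, so the confounding information and the search complexity per observation add.

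### 3.5 Policy learning

Because the inner minimization has been dualized, the max-min learner maximizes $\hat L_\gamma$ jointly over the policy and the dual variables.

**Theorem 6 (True value of the learned policy).** Under the assumptions of Theorem 2, suppose every $\rho$ has the form $\pi/p_{\rm obs}$ for a policy $\pi$. Let $\hat\theta$ maximize $\hat L_\gamma$ over $\Theta$, and let $\hat\pi$ be its policy. Then
$$\mathbb E\,V(\hat\pi)\ \ge\ \sup_{\theta\in\Theta}L_\gamma(\theta)-C\Lambda\,\omega\big(\sqrt{d/n}\big).$$

*Proof.* See Appendix A.6. ∎

For a smooth divergence, the loss is of order $\Lambda d/n$, with no term of order $n^{-1/2}$. The policy class may be nonconvex, may consist of deterministic rules, and may have many optimizers.

### 3.6 Estimated propensities

Let $f$ be a smooth divergence. Suppose an independent sample provides a propensity estimate $\hat p\le Rp_{\rm obs}$ and an estimate $\hat P(dy|t,x)$ of the reward law on $[0,1]$. We condition on that sample. Let $e_p=\|\hat p/p_{\rm obs}-1\|$. Let $e_Y$ be the $L^2$ norm, over $(T,X)$, of the 1-Wasserstein distance between the estimated and true conditional reward laws.

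For a policy $\pi$, use $\rho=\pi/\hat p$ in the dual point, and define
$$\hat m_\theta(t,x)=\int y\,(f^*)'\big(g_\theta(y,t,x)\big)\,\hat P(dy|t,x),$$
$$\varphi^{\rm dr}_\theta=\varphi_\theta+\frac1\lambda\Big\{\int\pi(t|X)\hat m_\theta(t,X)\,dt-\rho(T,X)\hat m_\theta(T,X)\Big\}.$$

**Theorem 7 (Validity with an estimated propensity).** Assume (1) and Condition 2. Compute the Wald bounds and the effective dimension from $\varphi^{\rm dr}_\theta$. Then Theorem 2 holds for the targets $V(\pi)$, with $\omega(\varepsilon)$ replaced by
$$d/n+e_p(e_p+e_Y)$$
and with constants that also depend on $f$.

*Proof.* See Appendix A.7. ∎

Thus nuisance errors of order $o(n^{-1/4})$ suffice for the unadjusted bounds to remain simultaneously valid when $d=o(\sqrt n)$.

## 4 Examples with Binary Actions

The general lower bound uses a continuous action to realize arbitrary weights. The two main regimes already occur with binary actions.

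Let $X$ be uniform on $[0,1]$, and let $U$ be an independent random sign. Let $T\in\{-1,1\}$ equal $U$ with probability $\mu>1/2$, and let $Y=\mathbf 1\{T=U\}$. The observed mean reward is $\mu$, although every policy has true value $1/2$.

Let $r_1(X),r_2(X),\dots$ be the independent signs given by the binary digits of $X$. Let $P_j$ have conditional reward mean $\mu+\eta Tr_j(X)$. The calculations of Appendix A.3 apply with $q=1/2$, $\nu=1$ and $A=T$, and the unavoidable shortfall is $\lambda\delta$ in the notation used there.

### 4.1 Tan's model

Take $\mu=\Gamma/(1+\Gamma)$, so that the two weights $1/(2\mu)$ and $1/(2-2\mu)$ are the endpoints of the box. For $0<\eta<\min(\mu-\frac12,1-\mu)$, the construction gives the deterministic policies $t=r_j(x)$ and $\lambda\delta\ge w_-\eta$. Choosing $\eta$ as a small multiple of $\sqrt{d/n}$ proves (5) for Tan's model with a shortfall of order $\sqrt{d/n}$. This one confounder is a worst case for all policies.

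### 4.2 Mutual information

Take $\mu\le2/3$, $J=[-\frac23,\frac23]$ and $\gamma={\rm kl}(\mu\|\frac12)$, where ${\rm kl}$ is the Bernoulli relative entropy. Then $(2\mu-1)^2/2\le\gamma\le(2\mu-1)^2$. For $1\le d\le n\gamma$, choose $\eta=\frac13\sqrt{d/n}$, which is at most $\mu-\frac12$.

The policy $\pi_j$ plays $r_j(x)$ with probability $\frac12+\eta/(2\mu-1)$, and
$$\lambda=\frac1{2(2\mu-1)},\qquad \delta=\tfrac12{\rm kl}(\mu+\eta\|\mu)+\tfrac12{\rm kl}(\mu-\eta\|\mu)\ge2\eta^2.$$
Hence (5) holds with a shortfall of at least $d/(13n\sqrt\gamma)$. Condition 2 holds with absolute constants $R,\sigma$ and with $\Lambda=\lambda\asymp\gamma^{-1/2}$, so Theorem 2 gives a matching order. The price in this example is
$$\frac d{n\sqrt\gamma}\ \asymp\ \sqrt{\gamma+d/n}-\sqrt\gamma,$$
as the calculation in Section 1.1 suggested.

## 5 Conclusion

The cost of selection in confounding robust inference is governed by the smoothness of the sensitivity model. Box constraints require the same order of correction as a randomized experiment. Smooth divergences require only the square of that correction, and asymptotically none for searches of complexity $o(\sqrt n)$.

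The results assume bounded rewards and dual points in a fixed working range. The lower bound excludes total variation, for which Condition 1 forces $f^*$ to be linear on $J$. It concerns reported confidence bounds, and we have not proved a matching lower bound for the expected value in Theorem 6. The constants are explicit only in Theorem 5, and we have not studied finite-sample performance numerically.

# Appendix

## A Omitted Proofs

### A.1 Auxiliary results

**Proof of (3).** Convexity makes $\omega$ nondecreasing. A second difference with step $l\tau'$, for an integer $l$, is a sum of $l^2$ second differences with step $\tau'$. Taking $l=\lceil\tau/\tau'\rceil$ proves the first inequality.

The slopes of $f_J$ lie in $J$, so $\omega(\tau)\le|J|\tau$. With $b=\max J>0$,
$$\omega(w_+)\ge f_J(1+w_+)\ge(1+w_+)b-f^*(b)\ge b.$$
The first inequality then gives $\omega(\tau)\ge b\tau^2/(1+w_+)^2$ for $\tau\le1$. ∎

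From now on, write $u=h/\lambda$ and $s=\rho/\lambda$. Thus $g_\theta=u-sY$, $u\in J$ and $|s|\le|J|$.

**Lemma 8.** Under Conditions 1 and 2, there are constants $K$ and $C_0$ such that
$$\sigma\|s-s'\|\le\|g_\theta-g_{\theta'}\|,\qquad \|u-u'\|+\|\varphi_\theta-\varphi_{\theta'}\|\le K\|g_\theta-g_{\theta'}\|,$$
and
$$|\varphi_\theta|\le C_0,\qquad|\lambda\varphi_\theta|\le C_0,\qquad{\rm sd}(\lambda\varphi_\theta)\ge1/C_0. \tag{6}$$

*Proof.* We have
$$\|g_\theta-g_{\theta'}\|^2\ge\mathbb E\,{\rm Var}(g_\theta-g_{\theta'}\mid T,X)\ge\sigma^2\|s-s'\|^2.$$
The second inequality follows because $u=g_\theta+sY$ and $f^*$ is $w_+$-Lipschitz on $J$. The upper bounds in (6) follow from $|f^*(g)|\le w_+|g|$ on $J$.

Given $(T,X)$, changing $y$ to $y'$ changes $\lambda\varphi_\theta$ by at least $w_-|\rho||y-y'|$ in absolute value. A variance is half the expected squared difference of two independent copies. Hence
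$$\mathbb E\,{\rm Var}(\lambda\varphi_\theta\mid T,X)\ge w_-^2\sigma^2\|\rho\|^2\ge w_-^2\sigma^2/R^2. \qquad ∎$$

The next two lemmas apply to any family of functions $\varphi_\theta$ that satisfies (6) and has effective dimension $d$. Their constants depend only on $C_0$ and $\alpha$.

**Lemma 9.** Define
$$S=\sup_{k\in\mathcal H}\frac{|(\hat{\mathbb E}_n-\mathbb E)k|}{\|k\|\vee\varepsilon},\qquad S'=\sup_{k\in\mathcal H}\frac{(\hat{\mathbb E}_nk^2)^{1/2}}{\|k\|\vee\varepsilon}.$$
Then $\mathbb ES^2\le C\varepsilon^2$. With probability at least $1-2e^{-d}$, both $S\le C\varepsilon$ and $S'\le C$.

*Proof.* Let $W$ and $W'$ be the suprema of $|(\hat{\mathbb E}_n-\mathbb E)k|$ and $|(\hat{\mathbb E}_n-\mathbb E)k^2|$ over $k\in\mathcal H$ with $\|k\|\le\varepsilon$. Since $\mathcal H$ is star-shaped, $S\le W/\varepsilon$ and $S'^2\le1+W'/\varepsilon^2$. Symmetrization gives $\mathbb EW\le2\varepsilon^2$. Symmetrization and contraction give $\mathbb EW'\le C\varepsilon^2$.

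We use Talagrand's inequality (see Bousquet, 2002). For a class bounded by $b$ with $L^2$ norms at most $v$, the supremum $W$ of the absolute empirical deviations satisfies
$$W\le C\big(\mathbb EW+v\sqrt{x/n}+bx/n\big)$$
with probability at least $1-e^{-x}$. Each of $W$ and $W'$ is therefore at most $C\varepsilon^2(1+x/d)$ with that probability. Taking $x=d$ proves the probability statement, and integrating the tail proves the moment bound. ∎

**Lemma 10 (Reduction to one statistic).** Let $V_\theta$ be arbitrary targets, let $\lambda\le\Lambda$, and put $\Delta(\theta)=V_\theta/\lambda-\mathbb E\varphi_\theta+\gamma$. There is a constant $C_1$ with the following property. Suppose that, for some $\Omega\ge0$,
$$\Delta(\theta)+\Delta(\theta')\ge2C_1\varepsilon\|\varphi_\theta-\varphi_{\theta'}\|-\Omega\quad\text{for all }\theta,\theta'. \tag{7}$$
Then, with $r=[\Omega/2+(C_1+\frac12)\varepsilon^2-(\gamma'-\gamma)]_+$,
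$$\mathbb P\big\{\hat B_{\gamma'}(\theta)>V_\theta\text{ for some }\theta\big\}\le\alpha+\frac C{\sqrt n}+2e^{-d}+C\Lambda\sqrt n\,r.$$

*Proof.* Taking $\theta=\theta'$ in (7) shows that $\Delta$ is bounded below. Choose a nonrandom $\theta_0$ with $\Delta(\theta_0)\le\inf\Delta+\varepsilon^2$, and put $k_\theta=\varphi_\theta-\varphi_{\theta_0}$. By (7),
$$\Delta(\theta)\ge C_1\varepsilon\|k_\theta\|-\Omega/2-\varepsilon^2/2. \tag{8}$$
Define
$$N(\theta)=(\hat{\mathbb E}_n-\mathbb E)\varphi_\theta-z_\alpha\widehat{\rm sd}(\varphi_\theta)/\sqrt n.$$
The bound fails at $\theta$ exactly when $N(\theta)>\Delta(\theta)+\gamma'-\gamma$.

The functional $\widehat{\rm sd}$ is a seminorm dominated by the empirical $L^2$ norm, and $n^{-1/2}\le\varepsilon$. On the event of Lemma 9, it follows that
$$N(\theta)-N(\theta_0)\le(S+z_\alpha\varepsilon S')(\|k_\theta\|+\varepsilon)\le C_1\varepsilon(\|k_\theta\|+\varepsilon)$$
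for all $\theta$. This inequality defines $C_1$. Together with (8), it shows that a failure at any $\theta$ implies $N(\theta_0)>-r$.

Put $\psi=\lambda_0\varphi_{\theta_0}$. By (6) and Chebyshev's inequality, $\widehat{\rm sd}(\psi)\ge1/(2C_0)$ outside an event of probability $C/n$. When this holds, $N(\theta_0)>-r$ implies
$$\frac{\sqrt n(\hat{\mathbb E}_n-\mathbb E)\psi}{\widehat{\rm sd}(\psi)}>z_\alpha-2C_0\Lambda\sqrt n\,r.$$
By Bentkus and Götze (1996), the distribution function of this Student statistic differs from the standard normal one by at most $C\,\mathbb E|\psi-\mathbb E\psi|^3/({\rm sd}(\psi)^3\sqrt n)$. By (6), this is at most $C/\sqrt n$. The claim follows because the normal density is bounded. ∎

### A.2 Proof of Theorem 2 and details of Example 3

Apply Lemma 1 with $\tau=2C_1K\varepsilon$. By Lemma 8, inequality (7) holds with $\Omega=4\omega(2C_1K\varepsilon)$. By (3), both $\Omega$ and $\varepsilon^2$ are at most $C\omega(\varepsilon)$. Lemma 10 proves Theorem 2. ∎

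For a finite family, the supremum defining the effective dimension is a maximum over at most $|\Theta|^2$ bounded functions of norm at most $\varepsilon$. Bernstein's maximal inequality bounds its mean by $C(\varepsilon\sqrt{\ell/n}+\ell/n)$, where $\ell=\log(2|\Theta|)$. This is at most $\varepsilon^2$ when $d\ge C\ell$.

In the VC case, $u$ ranges over a uniformly bounded subset of a $D$-dimensional space, and $s$ is $\rho$ times a scalar $1/\lambda\le R|J|$. The function $\varphi_\theta$ is pointwise Lipschitz in $(u,s)$. Hence $\mathcal H$ has uniform covering numbers at most $(C/\tau)^{C(D+D')}$ at radius $\tau\le1$. The local maximal inequality for such classes (Chernozhukov et al., 2014, Corollary 5.1) gives the preceding bound with $\ell=(D+D')\log(C/\varepsilon)$.

In the Donsker case, $\varphi_\theta$ is a fixed Lipschitz function of $(h,\rho,1/\lambda,Y)$. Thus $\mathcal H$ is a bounded Donsker class (van der Vaart and Wellner, 1996, Theorem 2.10.6). Asymptotic equicontinuity makes its local Rademacher average $o(n^{-1/2})$ whenever $\varepsilon\to0$. Therefore, for every fixed $a>0$, the number $a\sqrt n$ is an effective dimension for all large $n$.

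### A.3 A family of hard instances

We use the setting of Section 3.3. There $f_J=f$ on $I$, and $f_J$ is affine on each side of $I$. For $q,\mu\in(0,1)$, define
$$F(q,\mu)=\max_{g_1,g_0\in J,\ g_1\le g_0}\big\{qg_1+(1-q)g_0-\mu f^*(g_1)-(1-\mu)f^*(g_0)\big\}\ \ge0. \tag{9}$$
If $q\le\mu$, the separate maximizers can be chosen with $g_1\le0\le g_0$, and so
$$F(q,\mu)=\mu f_J\Big(\frac q\mu\Big)+(1-\mu)f_J\Big(\frac{1-q}{1-\mu}\Big). \tag{10}$$

Call $(q,\mu)$ *admissible* if $q\le\mu$ and both weights in (10) lie in $I$. These weights have mean one, so convexity gives $F(q,\mu)\le\bar\gamma$. Put
$$\bar\mu=\frac{w_+-1}{w_+-w_-},\qquad\bar q=w_-\bar\mu.$$
As $q$ decreases from $\bar\mu$ to $\bar q$, the pair $(q,\bar\mu)$ is admissible, its two weights together sweep out $I$, and $F(q,\bar\mu)$ moves continuously from $0$ to $\bar\gamma$.

**Using the whole budget.** Fix an admissible pair $(q,\mu)$. If $0<\gamma<\bar\gamma$, put $\nu=\min(\gamma,\bar\gamma-\gamma)/(2\bar\gamma)$, and choose $q_0\in[\bar q,\bar\mu]$ such that
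$$\nu F(q,\mu)+(1-\nu)F(q_0,\bar\mu)=\gamma. \tag{11}$$
This is possible because the required value of $F(q_0,\bar\mu)$ lies in $[\gamma/2,\bar\gamma]$. Since $f^*(g)\ge g$, any maximizer in (9) for $(q_0,\bar\mu)$ satisfies $F(q_0,\bar\mu)\le(\bar\mu-q_0)(g_0-g_1)$. Hence $g_0-g_1\ge\gamma/2$.

If $\gamma=\bar\gamma=0$, take $\nu=1/4$ and $q_0=\bar q$. Then (11) holds, and we use the maximizer $(g_1,g_0)=(\min J,\max J)$ for $(q_0,\bar\mu)$.

Write $(q_{\pm1},\mu_{\pm1})=(q,\mu)$ and $\mu_0=\bar\mu$.

**The confounded bandit.** Let $X$ and $U$ be independent and uniform on $[0,1)$. The action is $T=(A,T')\in\{-1,0,1\}\times[0,1)$. The type $A$ is independent of $(X,U)$, with probabilities $\nu/2$, $1-\nu$ and $\nu/2$. The reward of action $(a,t')$ is
$$\mathbf 1\{(t'-U)\bmod1<q_a\}.$$
Given $A=a$ and $(X,U)$, let $T'$ have density $\mu_a/q_a$ where this reward is one, and $(1-\mu_a)/(1-q_a)$ elsewhere.

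By rotation invariance, $T'$ is uniform given $(A,X)$, and $Y$ given $(T,X)$ is Bernoulli with mean $\mu_A$. Call this observed law $P_0$. The ratio $p_{\rm obs}/\pi_{\rm base}$ equals $q_A/\mu_A$ when $Y=1$ and $(1-q_A)/(1-\mu_A)$ when $Y=0$. Thus (11) is constraint (1) with equality. The true mean reward of action $(a,t')$ is $q_a$ in every context.

**Alternatives and dual points.** Let $\eta>0$ satisfy $0<\mu-\eta<\mu+\eta<1$. Let $r_j(X)$ be the signs from Section 4, and put $A_j=Ar_j(X)$. Each $A_j$ has the law of $A$ and is independent of $X$.

Under $P_j$, keep the law of $(T,X)$, and let $Y$ be Bernoulli with mean $\mu_A+\eta A_j$. This law arises from an unconfounded bandit, which satisfies (1).

For $a\in\{-1,0,1\}$, let $(g_1^a,g_0^a)$ attain $F(q_a,\mu_a+a\eta)$, with the choice above for $a=0$. Put $s^a=g_0^a-g_1^a\ge0$, and define $\theta_j$ by
$$\lambda=\frac1{\mathbb Es^A},\qquad\rho_j=\lambda s^{A_j},\qquad h_j=\lambda g_0^{A_j}.$$
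Since $\rho_j\ge0$ and $\mathbb E[\rho_j\mid X]=1$, the function $\pi_j=\rho_jp_{\rm obs}$ is a policy. For $y\in[0,1]$, the quantity $(h_j-\rho_jy)/\lambda$ lies between $g_1^{A_j}$ and $g_0^{A_j}$, and so in $J$. Moreover,
$$\frac1{|J|}\le\lambda\le\frac1{(1-\nu)s^0},\qquad|h_j|,|\rho_j|\le\lambda|J|,\qquad\|\rho_j\|\ge1.$$
The lower bound on $s^0$ makes these bounds depend only on $f,J,\gamma$.

In the confounded bandit, every $\pi_j$ has the same value in every context:
$$V(\pi_j)=V_n(\pi_j)=V_0:=\lambda\,\mathbb E[s^Aq_A].$$
Define
$$\delta=\tfrac12F(q,\mu+\eta)+\tfrac12F(q,\mu-\eta)-F(q,\mu).$$
Using $g_0^a-s^aq_a=q_ag_1^a+(1-q_a)g_0^a$ and then (11), we obtain for every $\gamma'$
$$L_{\gamma'}(\theta_j;P_j)-V_0=\lambda\big\{\mathbb EF(q_A,\mu_A+\eta A)-\gamma'\big\}=\lambda(\gamma+\nu\delta-\gamma'). \tag{12}$$

**Indistinguishability.** Let $\bar P=M^{-1}\sum_{j=1}^MP_j^n$. Writing $A^{(i)}$ for the action type in observation $i$, the likelihood ratios are
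$$\mathcal L_j=\frac{dP_j^n}{dP_0^n}=\prod_{i=1}^n\Big\{1+\eta A^{(i)}r_j(X_i)\frac{Y_i-\mu}{\mu(1-\mu)}\Big\}.$$
Under $P_0^n$, conditionally on all $(A^{(i)},Y_i)$, they are independent and identically distributed with mean one. Their second moment is $\{1+\nu\eta^2/(\mu(1-\mu))\}^n$. The Cauchy–Schwarz inequality gives
$${\rm TV}(\bar P,P_0^n)\le\frac1{2\sqrt M}\exp\Big\{\frac{n\nu\eta^2}{2\mu(1-\mu)}\Big\}. \tag{13}$$

For a second bound, split each $\mathcal L_j$ according to whether it exceeds $e^x$, and center both parts conditionally. The average of the lower parts has second moment at most $e^x/M$. The average of the upper parts has first absolute moment at most $2P_1^n(\mathcal L_1>e^x)$. Hence
$${\rm TV}(\bar P,P_0^n)\le P_1^n(\log\mathcal L_1>x)+\tfrac12\sqrt{e^x/M}. \tag{14}$$

Finally, the definition of total variation shows that all statistics $\hat b_l$ satisfy
$$P_0^n\{\max_l\hat b_l\le V_0\}+\bar P\{\max_l\hat b_l>V_0\}\le1+{\rm TV}(\bar P,P_0^n). \tag{15}$$

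### A.4 Proof of Theorem 3 and Corollary 4

Take $\mu=\bar\mu$, and put
$$m=\min(\mu,1-\mu),\qquad\eta_0=\frac{m\varepsilon}2,\qquad\eta_1=\frac{m\eta_0}2,\qquad\tau=w_-\eta_1.$$
We choose $q$ and $\eta\le\eta_0$ so that $\delta\ge m\,\omega(\tau)/8$.

The second difference of $f_J$ at $v$ with step $\tau$ equals $\int(\tau-|y-v|)_+\,f_J''(dy)$. The measure $f_J''$ is supported on $I$, so the supremum $\omega(\tau)$ is attained at some $v_*\in I$. Choose $q_*\in[\bar q,\mu]$ such that $v_*$ is one of the two weights of $(q_*,\mu)$.

*Case 1: $q_*\le\mu-\eta_1$.* Take $q=q_*$ and $\eta=\eta_1$. Formula (10) applies at $\mu$ and at $\mu\pm\eta$, and each of its two terms is convex in the second argument of $F$. The term containing $v_*$ has the form $af_J(v_*a_0/a)$, evaluated at $a=a_0$ and $a=a_0\pm\eta$, where $a_0\in\{\mu,1-\mu\}$.

Subtract from $f_J$ a supporting line at $v_*$, and call the result $\tilde f$. This changes the term by an affine function of $a$, and $\tilde f\ge0=\tilde f(v_*)$. For $a=a_0\pm\eta$ we have $m/2\le a\le1$. The two points $v_*a_0/a$ lie on opposite sides of $v_*$, at distances $v_*\eta/a\ge\tau$. Therefore
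$$\delta\ge\frac m4\big\{\tilde f(v_*+\tau)+\tilde f(v_*-\tau)\big\}=\frac m4\,\omega(\tau).$$

*Case 2: $q_*>\mu-\eta_1$.* Then $|v_*-1|\le\eta_1/m=\eta_0/2$, so $v_*\pm\tau\in[1-\eta_0,1+\eta_0]$. Since $f_J\ge0=f_J(1)$ and $f_J$ is convex,
$$\omega(\tau)\le2\{f_J(1-\eta_0)+f_J(1+\eta_0)\}.$$
Take $q=\mu$ and $\eta=\eta_0$. By (9) and (10),
$$\delta\ge\tfrac12F(\mu,\mu+\eta_0)\ge\frac m4\{f_J(1-\eta_0)+f_J(1+\eta_0)\}\ge\frac m8\,\omega(\tau).$$

In both cases, (3) and (12) give $L_\gamma(\theta_j;P_j)\ge V_0+c\,\omega(\varepsilon)$. All conditional reward means lie in $[m/2,1-m/2]$, which verifies the variance requirement in Condition 2. Also $n\nu\eta^2/(\mu(1-\mu))\le d/2$, so the bound in (13) is at most $\frac12e^{-d/4}$. Inequality (15) now implies (5). ∎

For the first claim of Corollary 4, the hypothesis and (3) imply $d_n=o(\sqrt n)$. By (3), we can choose $l_n\to\infty$ slowly enough that $\sqrt n\,\omega(\sqrt{l_nd_n/n})\to0$. For large $n$, the number $l_nd_n$ is an effective dimension, and Theorem 2 applies.

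For the second claim, the bound $\omega(\tau)\le|J|\tau$ forces $d_n\to\infty$. By (6), under $P_j^n$,
$$\hat B_\gamma(\theta_j)=L_\gamma(\theta_j;P_j)+O_p(n^{-1/2})$$
uniformly in $j$. With $\hat b_j=\hat B_\gamma(\theta_j)$, the average in (5) thus tends to one, and the coverage under $P_0$ tends to zero.

If $f_J$ is differentiable, its derivative is continuous and is constant on each side of $I$. It is therefore uniformly continuous, so $\omega(\tau)=o(\tau)$, and the first claim applies to a sufficiently slow $d_n\to\infty$. If $f_J$ has a kink, then $\omega(\tau)\ge c\tau$, and the second claim applies to every $d_n\to\infty$. ∎

### A.5 Proof of Theorem 5

**(a)** At $g=f'(v)$ we have $(f^*)'(g)=v$ and $(f^*)''(g)=1/f''(v)$. The definition of $\kappa$ therefore makes $\exp(-f^*/\kappa)$ concave on $J$.

Let $w_\circ$ be the point of $I$ nearest to $w$, and put $g_\circ=f'(w_\circ)$. If $w>w_+$ then $g_\circ=\max J$, and if $w<w_-$ then $g_\circ=\min J$. Hence $(w-w_\circ)(g_\circ-g)\ge0$ for all $g\in J$. The tangent line inequality at $g_\circ$ gives
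$$\exp\frac{f^*(g_\circ)-f^*(g)}\kappa\le1+\frac{w_\circ(g_\circ-g)}\kappa\le1+\frac{w(g_\circ-g)}\kappa.$$

For a $J$-valued function $g(Z)$, define $Q_g=\mathbb E[wg\mid X]-f^*(g)$. Take conditional expectations given $X$ in the last display, and use $1+x\le e^x$. This yields
$$\mathbb E\exp\{(Q_g-Q_{g_\circ})/\kappa\}\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\alpha/2$,
$$\hat{\mathbb E}_nQ_{g_\theta}\le\hat{\mathbb E}_nQ_{g_\circ}+\kappa\,\frac{d_\theta+\log(2/\alpha)}n\quad\text{for all }\theta.$$

The variable $Q_{g_\circ}$ has mean at most $\mathbb Ef(w)\le\gamma$. Since $\mathbb E[wg_\circ\mid X]\in J$, it lies in an interval of length at most $(1+w_+)|J|$. Hoeffding's inequality shows that, with probability at least $1-\alpha/2$,
$$\hat{\mathbb E}_nQ_{g_\circ}\le\gamma+(1+w_+)|J|\sqrt{\log(2/\alpha)/(2n)}.$$
On both events, $\hat{\mathbb E}_nQ_{g_\theta}\le\gamma_\theta$ for all $\theta$. Finally, $\mathbb E[wh\mid X]=\bar h$ gives
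$$\tilde L_{\gamma_\theta}(\theta)-V_n(\rho)=\lambda(\hat{\mathbb E}_nQ_{g_\theta}-\gamma_\theta)\le0.$$

**(b)** Let $(q,\mu)$ be admissible, with weights $v_1=q/\mu<1$ and $v_0=(1-q)/(1-\mu)>1$ in the interior of $I$. Differentiating (10),
$$\kappa_1:=\mu(1-\mu)\,\partial_\mu^2F(q,\mu)=(1-\mu)v_1^2f''(v_1)+\mu v_0^2f''(v_0).$$
Choose an interior point $v\ne1$ of $I$ with $v^2f''(v)>\kappa'$. If $v<1$, set $v_1=v$ and take $\mu$ close to $0$. If $v>1$, set $v_0=v$ and take $\mu$ close to $1$. In either case the other weight is close to $1$, so the pair is admissible and $\kappa_1>\kappa'$.

Fix $\zeta\in(0,1)$ with $(1-\zeta)\kappa_1>\kappa'$. In Appendix A.3, take $M=\lceil e^d\rceil$ and choose $\eta$ by
$$\frac{\nu\eta^2}{2\mu(1-\mu)}=(1-\zeta)\frac dn .$$
Then $\eta\to0$, and Taylor's theorem gives $\nu\delta=\{(1-\zeta)\kappa_1+o(1)\}d/n$. By (12), for some $c>0$ and all large $n$,
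$$L_{\gamma+\kappa'd/n}(\theta_j;P_j)\ge V_0+cd/n. \tag{16}$$

Under $P_1^n$, the variable $\log\mathcal L_1$ has variance $O(n\eta^2)=O(d)$ and mean
$$\frac{n\nu}2\big\{{\rm kl}(\mu+\eta\|\mu)+{\rm kl}(\mu-\eta\|\mu)\big\}=(1-\zeta+o(1))\,d.$$
Taking $x=(1-\zeta/2)d$ in (14) and using Chebyshev's inequality shows that ${\rm TV}(\bar P,P_0^n)\to0$. Inequalities (15) and (16) prove the assertion for arbitrary procedures.

Under $P_j^n$, the statistic $\tilde L_{\gamma+\kappa'd/n}(\theta_j)$ has the left-hand side of (16) as its mean, and it has variance $O(1/n)$. Since $d/n\gg n^{-1/2}$, it exceeds $V_0$ with probability tending to one, uniformly in $j$. By (15), its maximum over $j$ exceeds $V_0=V_n(\pi_j)$ with $P_0^n$-probability tending to one. ∎

### A.6 Proof of Theorem 6

Choose a nonrandom $\theta_0$ with $\Delta(\theta_0)\le\inf\Delta+\varepsilon^2$. Put
$$G=\lambda_0(\hat{\mathbb E}_n-\mathbb E)\varphi_{\theta_0},\qquad\hat r=\|g_{\hat\theta}-g_{\theta_0}\|.$$
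By (6), $\mathbb EG=0$ and $\mathbb EG^2\le C\varepsilon^2$.

For a policy, $\mathbb Es=1/\lambda$. Lemma 8 therefore gives $|1/\lambda_0-1/\hat\lambda|\le\hat r/\sigma$, and so
$$\hat\lambda(\hat{\mathbb E}_n-\mathbb E)\varphi_{\theta_0}=G+\hat\lambda\Big(\frac1{\lambda_0}-\frac1{\hat\lambda}\Big)G\le G+\hat\lambda\,\frac{|G|\hat r}\sigma.$$
With $S$ from Lemma 9, we also have
$$(\hat{\mathbb E}_n-\mathbb E)(\varphi_{\hat\theta}-\varphi_{\theta_0})\le S(K\hat r+\varepsilon).$$

Lemma 1 is a deterministic inequality that holds for all $\tau$. We may thus apply it with $\tau=2(KS+|G|/\sigma)$, which gives
$$\Delta(\hat\theta)\ge\tau\hat r/2-2\omega(\tau)-\varepsilon^2/2.$$
Combining the last three displays,
$$V(\hat\pi)-\hat L_\gamma(\hat\theta)=\hat\lambda\big\{\Delta(\hat\theta)-(\hat{\mathbb E}_n-\mathbb E)\varphi_{\hat\theta}\big\}\ge-G-\Lambda\big\{2\omega(\tau)+\varepsilon^2/2+S\varepsilon\big\}.$$
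By (3) and Lemma 9,
$$\mathbb E\,\omega(\tau)\le\omega(\varepsilon)\,\mathbb E(1+\tau/\varepsilon)^2\le C\omega(\varepsilon),\qquad\varepsilon^2+\varepsilon\,\mathbb ES\le C\omega(\varepsilon).$$
Finally, $\mathbb E\hat L_\gamma(\hat\theta)\ge\mathbb E\hat L_\gamma(\theta)=L_\gamma(\theta)$ for each fixed $\theta$. Taking expectations completes the proof. ∎

### A.7 Proof of Theorem 7

Write $w_\theta=(f^*)'(g_\theta)\in I$, and put
$$m=\mathbb E[wY\mid T,X],\qquad m_\theta=\mathbb E[w_\theta Y\mid T,X].$$
Let $\Delta(\theta)$ be the gap of $\varphi_\theta$ for the target $V(\rho)$, where $\rho=\pi/\hat p$. Let $\Delta^{\rm dr}(\theta)$ be the gap of $\varphi_\theta^{\rm dr}$ for the target $V(\pi)$. Since $\pi/p_{\rm obs}=\rho\hat p/p_{\rm obs}$,
$$\Delta^{\rm dr}(\theta)=\Delta(\theta)+\mathbb E\big[(\hat p/p_{\rm obs}-1)\,s\,(m-\hat m_\theta)\big]. \tag{17}$$
The map $y\mapsto y(f^*)'(u-sy)$ is uniformly Lipschitz on $[0,1]$, so $\|\hat m_\theta-m_\theta\|\le Ce_Y$.

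Next we bound $m-m_\theta$ by the gap. Since $f''$ is bounded away from zero on a neighborhood of $I$,
$$f(w)+f^*(g_\theta)-wg_\theta=f(w)-f(w_\theta)-f'(w_\theta)(w-w_\theta)\ge cH(|w-w_\theta|),$$
where $H(x)=x^2/(1+x)$ is convex. By (2) and (4), the left-hand side has mean at most $\Delta(\theta)$.

Put $a=\mathbb E[\,|w-w_\theta|\mid T,X]$. Then $|m-m_\theta|\le a\le1+w_+$. Conditional Jensen's inequality gives
$$\|m-m_\theta\|^2\le(2+w_+)\,\mathbb EH(a)\le C\Delta(\theta).$$
Applying the Cauchy–Schwarz inequality in (17),
$$\Delta^{\rm dr}(\theta)\ge\Delta(\theta)-Ce_p\big\{\sqrt{\Delta(\theta)}+e_Y\big\}\ge\tfrac12\Delta(\theta)-Ce_p(e_p+e_Y). \tag{18}$$

It remains to check the hypotheses of Lemma 10. Pointwise,
$$|s\hat m_\theta-s'\hat m_{\theta'}|\le C(|u-u'|+|s-s'|).$$
The integral term of $\varphi^{\rm dr}_\theta$ equals $\mathbb E[(\hat p/p_{\rm obs})s\hat m_\theta\mid X]$, and $\hat p/p_{\rm obs}\le R$. Lemma 8 therefore gives
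$$\|\varphi^{\rm dr}_\theta-\varphi^{\rm dr}_{\theta'}\|\le K'\|g_\theta-g_{\theta'}\|$$
for a constant $K'$.

The correction $\varphi_\theta^{\rm dr}-\varphi_\theta$ is uniformly bounded, and so is $\lambda$ times this correction. It is a function of $(T,X)$, so it leaves the conditional variance bound in Lemma 8 unchanged. Thus (6) holds for $\varphi^{\rm dr}_\theta$.

Lemma 1 with $\tau=4C_1K'\varepsilon$, together with (18), verifies (7) for $\Delta^{\rm dr}$ with $\Omega=C\{\varepsilon^2+e_p(e_p+e_Y)\}$. Lemma 10 completes the proof. ∎
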